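\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\title{Optimal dimension-free translation bounds for the Vasc and Shapiro inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that the cyclic sum
$\sum_i (y_i-y_{i+1})/(y_{i+1}+y_{i+2}+\ell/\pi)$, where $\ell=\sum_i y_i$,
is nonnegative for every $n\ge3$ and every nonzero nonnegative $n$-tuple.
No coefficient smaller than $1/\pi$ works for all $n$. Thus the Vasc
inequality, which is false for all but six values of $n$, holds for every
positive tuple whose total excess over its minimum $m$ is at most $2\pi m$.
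It also holds when the cyclic total variation is at most $8\pi m/3$, and when
the maximum is at most $(1+4\pi/n)m$. Shapiro's inequality holds with each of
these constants doubled. All six constants are optimal among constants
independent of $n$, and the two variation constants remain optimal for odd $n$
alone. For sufficiently large $n$, the same three conditions make the
common-translation derivative of the Vasc polynomial nonnegative. The proof
applies two weighted isoperimetric inequalities to a polygon built from the
tuple, and uses no machine computation.
\end{abstract}

\section{Introduction}\label{sec:intro}
We determine how large a common translation makes the Vasc inequality true
regardless of the number of variables. For $n\ge3$ and $x\in\R_{>0}^n$, with
indices modulo $n$, define
\[
 C_n(x)=\sum_{i=0}^{n-1}\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}},\qquad
 S_n(x)=\sum_{i=0}^{n-1}\frac{x_i}{x_{i+1}+x_{i+2}}.
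\]
The Vasc inequality is $C_n\ge0$, and Shapiro's inequality is $S_n\ge n/2$.
Write $\one=(1,\ldots,1)$, and for $y\in\R_{\ge0}^n$ put
\begin{equation}\label{eq:tau}
 \tau(y)=\min\Bigl\{\frac1{4\pi}\sum_i\max(y_i,y_{i+1}),\
 \frac3{8\pi}\sum_i|y_i-y_{i+1}|\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge3$, $y\in\R_{\ge0}^n$, $t>0$ and $x=y+t\one$.
If $t\ge\tau(y)$, then $C_n(x)\ge0$. If $t\ge\tau(y)/2$, then $S_n(x)\ge n/2$.
Under the respective hypothesis, equality holds exactly when $x_i=x_{i+2}$ for
all $i$.
\end{theorem}

The first sum in~\eqref{eq:tau} is at most $2\sum_i y_i$ and at most
$n\max_i y_i$. The choice $t=\sum_i y_i/(2\pi)$ therefore gives the inequality
in the abstract, and the choice $t=\min_i x_i$ gives the following.

\begin{corollary}\label{cor:main}
Let $n\ge3$, $x\in\R_{>0}^n$ and $m=\min_i x_i$. Any one of the conditions
\[
 \text{\rm(i)}\ \sum_i(x_i-m)\le2\pi m,\qquad
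 \text{\rm(ii)}\ \max_i x_i-m\le\frac{4\pi}n\,m,\qquad
 \text{\rm(iii)}\ \sum_i|x_i-x_{i+1}|\le\frac{8\pi}3\,m
\]
implies $C_n(x)\ge0$. With the constants $4\pi$, $8\pi$, $16\pi/3$ in place of
$2\pi$, $4\pi$, $8\pi/3$, any one of them implies $S_n(x)\ge n/2$.
\end{corollary}

\begin{theorem}\label{thm:sharp}
If any of the six constants in Corollary~\ref{cor:main} is increased, the
corresponding implication fails for every sufficiently large even $n$. In the
case of~{\rm(iii)}, it fails for every sufficiently large $n$.
\end{theorem}

Finally, let $P_n=C_n\prod_i(x_i+x_{i+1})$ be the Vasc polynomial, and let
$H_n=\sum_r\partial_rP_n$ be its common-translation derivative.

\begin{theorem}\label{thm:H}
There is an absolute constant $n_0$ such that $H_n(y+t\one)\ge0$ whenever
$n\ge n_0$, $y\in\R_{\ge0}^n$, $t>0$ and $t\ge\tau(y)$. In particular, each of
{\rm(i)--(iii)} implies $H_n(x)\ge0$ for $n\ge n_0$. The three constants are
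optimal in the sense of Theorem~\ref{thm:sharp}.
\end{theorem}

The proof writes $C_n$ as a nonnegative energy minus a line integral over a
path with right-angled corners. We cut off the corners and fold the remaining
chords into a closed polygon, which treats even and odd $n$ alike. An
isoperimetric inequality bounds the integral over this polygon. An elementary
estimate then shows that the energy covers both this bound and the triangles
that were cut off.

\subsection{Related work and contribution}
The unrestricted Vasc inequality holds exactly for $n\in\{3,4,5,7,9,11\}$.
The case $n=9$ and an account of the earlier cases are in \cite{GQCF}. The case
$n=11$ was proved independently by Xu and Yu \cite{XY} and by Guo, Qiu, Cao,
Feng and Gao \cite{GQCFG}. The latter proof subtracts the minimum coordinate
and certifies $H_{11}\ge0$ along the common translation back to the given
tuple. That argument suggested our question: when the inequality fails at the
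start of such a ray, from which point on must it hold?

Shapiro's inequality holds exactly for even $n\le12$ and odd $n\le23$; see
\cite{Troesch,BM}. The classical results for all $n$ keep the whole orthant and
weaken the conclusion. Drinfeld \cite{Drinfeld} found
$\inf S_n/n=0.4945\ldots$, and Elbert \cite{Elbert} found
$\inf(1+C_n/n)=0.9780\ldots$, with infima over all $n$ and $x$. We keep the
conclusion and restrict the domain.

Sheremet \cite{Sheremet} computes the Hessian of $S_n$ at a constant tuple. It
is degenerate for even $n$, and for odd $n$ it gives a neighbourhood of
validity of unspecified size. Interval versions for fixed $n$ occur in the
problem literature. We recall one of C\^{\i}rtoaje for $C_6$ on
$[1/\sqrt3,\sqrt3]^6$, which is contained in condition~(ii). We know of no
earlier sharp bound of this kind that is uniform in $n$.

Several ingredients are classical. We use the isoperimetric inequality of
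Carleman and Beckenbach--Rad\'o \cite{Carleman,BR}, and Hurwitz's method of
deriving isoperimetric bounds from Wirtinger's inequality. Our counterexamples
for (i) and (ii) perturb an alternating tuple, in the spirit of Searcy and
Troesch \cite{ST}. Those for (iii) use the extremal function of an inequality
of Sz.-Nagy \cite{Nagy}.

\section{Reduction to a line integral}\label{sec:reduction}
Put $a_i=x_i-x_{i+1}$, $s_i=x_i+x_{i+1}$ and $\phi(r)=r-1-\log r\ge0$. Define
\[
 E=\sum_i\Bigl(\frac{s_i}{s_{i+1}}-1\Bigr)=\sum_i\phi\Bigl(\frac{s_i}{s_{i+1}}\Bigr),
 \qquad T=\sum_i\frac{a_i}{s_i}.
\]
Since $a_i+a_{i+1}=s_i-s_{i+1}$ and $2x_i=a_i+s_i$, we have
\begin{equation}\label{eq:ET}
 C_n=E-T,\qquad 2S_n-n=2E-T.
\end{equation}

Let $x=y+t\one$ and $c=2t$. On the quadrant of points $z=(p,q)$ with $p,q\ge0$,
set
\[
 s=c+p+q,\qquad \omega=-\frac{2pq}{s^3}\,ds,\qquad\text{so that}\quad
 d\omega=\frac{2(p-q)}{s^3}\,dp\wedge dq.
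\]
For each index $i$, consider the three points
\[
 z_i^-=\Bigl(\frac{y_{i-1}+y_{i+1}}2,\,y_i\Bigr),\qquad z_i=(y_{i+1},y_i),\qquad
 z_i^+=\Bigl(y_{i+1},\,\frac{y_i+y_{i+2}}2\Bigr).
\]
Let $\gamma_i$ be the segment from $z_i^-$ to $z_i^+$. Let $R_i$ be the
integral of $\omega$ around the triangle $z_i^-\to z_i\to z_i^+\to z_i^-$.

The reflection $(p,q)\mapsto(q,p)$ preserves $\omega$ and exchanges $z_i^+$
with $z_{i+1}^-$. Hence the folding map $(p,q)\mapsto(\max(p,q),\min(p,q))$
joins the chords $\gamma_i$ into a closed polygon $\Gamma$ in the sector
$\Sigma=\{0\le q\le p\}$.

\begin{lemma}\label{lem:line}
One has $T=\int_\Gamma\omega+\sum_iR_i$.
\end{lemma}
\begin{proof}
The right-hand side is the sum of the integrals of $\omega$ over the paths
$z_i^-\to z_i\to z_i^+$. The second leg of the $i$th path and the reflected
first leg of the next one form the segment from $(y_{i+1},y_i)$ to
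$(y_{i+1},y_{i+2})$. For constant $p$, a primitive of $\omega$ is
$pq/s^2+p/s$. The first term telescopes when summed over $i$. The second gives
$\sum_i y_{i+1}(1/s_{i+1}-1/s_i)=T$.
\end{proof}

\section{Two weighted isoperimetric inequalities}\label{sec:iso}
From now on $(N,\Lambda)$ denotes either of the pairs
\begin{equation}\label{eq:pairs}
 N=\max(p,q),\quad\Lambda=2\pi,\qquad\text{or}\qquad
 N=|p-q|,\quad\Lambda=\frac{4\pi}3.
\end{equation}
Both functions $N$ are convex, symmetric and homogeneous of degree one, and
satisfy $|p-q|\le N\le p+q$.

\begin{proposition}\label{prop:iso}
Every closed polygon $\Gamma$ in $\Sigma$, simple or not, satisfies
\[
 \int_\Gamma\omega\le\frac1\Lambda\Bigl(\int_\Gamma\sqrt{N/s^3}\,|dz|\Bigr)^2.
\]
\end{proposition}

We use the following theorem \cite{Carleman,BR}. If $\Omega$ is the region
bounded by a simple polygon, and $w$ is smooth and positive near
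$\overline\Omega$ with $\log w$ subharmonic, then
$4\pi\iint_\Omega w\le(\int_{\partial\Omega}\sqrt w\,|dz|)^2$.

After subdivision, any closed polygon is a closed walk in a plane graph. It
therefore splits into simple cycles and edges traversed back and forth. Apply
Stokes' theorem to each cycle and use $\sum l_j^2\le(\sum l_j)^2$ for the
weighted lengths. This gives
\begin{equation}\label{eq:BR}
 \Bigl|\int_\Gamma\eta\Bigr|\le\frac1{4\pi}\Bigl(\int_\Gamma\sqrt w\,|dz|\Bigr)^2
\end{equation}
for a smooth one-form $\eta$, provided that $w$ is as above and
$|d\eta|\le w\,dp\,dq$ on the convex hull of $\Gamma$.

\begin{proof}[Proof for $N=\max(p,q)$]
By a small horizontal translation and continuity, we may assume that $\Gamma$
avoids the origin. Put $h=|z|e^{-\arg z}$, whose logarithm is harmonic. On
$[0,\pi/4]$, the function $e^\vartheta\cos\vartheta$ increases from $1$ and
$e^\vartheta(\cos\vartheta-\sin\vartheta)$ decreases from $1$. Hence
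$p-q\le h\le p=N$ on $\Sigma$. Since $-\log s$ is convex, \eqref{eq:BR} applies
to $\eta=\omega$ and $w=2h/s^3$, and proves the claim.
\end{proof}

\begin{proof}[Proof for $N=|p-q|$]
Put $u=(p-q)/s\ge0$, $\chi=\log s+\frac12\log(1+u^2)$ and
$d\sigma=\sqrt2\,|dz|/s$. Polar coordinates in the $(s,p-q)$-plane give
\begin{equation}\label{eq:metric}
 d\sigma^2=(1+u^2)\,d\chi^2+\frac{du^2}{1+u^2}.
\end{equation}
Because $4pq=(s-c)^2-u^2s^2$, the form $\omega-\frac12u^2d\chi$ is exact. With
$u_0=\min_\Gamma u$ and $r=u-u_0$, it follows that
\begin{equation}\label{eq:split}
 \int_\Gamma\omega=u_0\int_\Gamma u\,d\chi+\frac12\int_\Gamma r^2d\chi.
\end{equation}
By~\eqref{eq:metric}, $|du\wedge d\chi|$ is the area element $2s^{-2}dp\,dq$ of
$d\sigma^2$. So \eqref{eq:BR} bounds the first term by
$\frac1{4\pi}(\int_\Gamma\sqrt{u_0}\,d\sigma)^2$.

The part of $\Gamma$ on which $r>0$ consists of finitely many arcs, with $r=0$
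at their ends. Parametrize one such arc by $\int\sqrt r\,d\sigma\in[0,l]$, and
put
\[
 X=\sqrt{r(1+u^2)}\,\dot\chi,\qquad Y=\sqrt{\frac r{1+u^2}}\,\dot u,\qquad
 \psi=\frac{r^{3/2}}{\sqrt{1+u^2}}.
\]
Then $X^2+Y^2=1$ and $\psi(0)=\psi(l)=0$. Moreover
$\dot\psi=\bigl(\frac32-\frac{ru}{1+u^2}\bigr)Y$, so $|\dot\psi|\le\frac32|Y|$.
Wirtinger's inequality $\|\psi\|_2\le(l/\pi)\|\dot\psi\|_2$ yields
\[
 \frac12\int r^2d\chi=\frac12\int_0^l\psi X
 \le\frac{3l}{4\pi}\|X\|_2\|Y\|_2\le\frac{3l^2}{8\pi}.
\]
Summing over the arcs and returning to~\eqref{eq:split}, we obtain
\[
 \int_\Gamma\omega\le\frac3{8\pi}\Bigl[\Bigl(\int_\Gamma\sqrt{u_0}\,d\sigma\Bigr)^2
 +\Bigl(\int_\Gamma\sqrt r\,d\sigma\Bigr)^2\Bigr]
 \le\frac3{8\pi}\Bigl(\int_\Gamma\sqrt u\,d\sigma\Bigr)^2.
\]
The last step is the triangle inequality for the integral of the vector
$(\sqrt{u_0},\sqrt r)$. Finally, $\sqrt u\,d\sigma=\sqrt{2N/s^3}\,|dz|$.
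\end{proof}

\section{The corner estimate}\label{sec:corner}
We now compare the chords and triangles with $E$. No constant factor may be
lost here, although the steps of the tuple need not be small.

\subsection{Chord lengths}
Put $N_i^\pm=\frac12\bigl(N(z_i)+N(z_{i\pm1})\bigr)$ and
\[
 \alpha_i=\frac{s_{i-1}-s_i}{2s_i},\qquad
 \beta_i=\frac{s_{i+1}-s_i}{2s_i},\qquad
 L_i=\int_{\gamma_i}\sqrt{N/s^3}\,|dz|.
\]
We drop the index when only one corner is involved. With $A=1+\alpha$ and
$B=1+\beta$, define
\begin{equation}\label{eq:theta}
 \theta=\frac c{s_i}\min\Bigl\{\frac12\Bigl(\frac1A+\frac1B\Bigr),\
 \frac{N^-/A+N^+/B}{N^-+N^+}\Bigr\},\qquad
 K_i=\theta\,\frac{\alpha^2+\beta^2}{AB}.
\end{equation}
If $\alpha=\beta=0$, we set $K_i=0$. Then $L_i=R_i=0$, and the estimates for
this corner are trivial, so we exclude this case in their proofs.

A simultaneous scaling of $y$ and $c$ leaves $\alpha,\beta,\theta,K_i,L_i,R_i$
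unchanged. At a single corner we may thus assume $s_i=1$. Then
$z_i^-=z_i+(\alpha,0)$ and $z_i^+=z_i+(0,\beta)$, and $s$ takes the values $A$
and $B$ at these points. The bounds $|p-q|\le N\le p+q$ and the triangle
inequality give
\begin{equation}\label{eq:Nbounds}
 |\alpha|\le N^-\le A-c,\qquad |\beta|\le N^+.
\end{equation}
In particular, $N^-+N^+>0$. We shall also use
\begin{equation}\label{eq:moments}
 \int_0^1\frac{(1-r)\,dr}{((1-r)A+rB)^3}=\frac1{2A^2B},\qquad
 \int_0^1\frac{r\,dr}{((1-r)A+rB)^3}=\frac1{2AB^2}.
\end{equation}

\begin{lemma}\label{lem:chord}
One has $cL_i^2\le\frac12(N_i^-+N_i^+)K_i$.
\end{lemma}
\begin{proof}
Parametrize $\gamma_i$ affinely by $r\in[0,1]$. By convexity and symmetry, $N$
is at most $\tilde N=(1-r)N^-+rN^+$. Cauchy--Schwarz bounds
$L_i^2/(\alpha^2+\beta^2)$ both by $\int\tilde N\int s^{-3}$ and by
$\int\tilde Ns^{-3}$. By~\eqref{eq:moments}, these bounds give the two entries
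of the minimum in~\eqref{eq:theta}.
\end{proof}

\subsection{Dividing the energy between corners}
Each term of $E$ will be shared by two consecutive corners. The shares are
\begin{align*}
 f(\alpha)&=\begin{cases}
 \alpha^2/(1+\alpha),&\alpha\ge0,\\
 \alpha^2+\frac7{12}|\alpha|^3,&\alpha\le0,\end{cases}\\
 g(\beta)&=\begin{cases}
 \dfrac{\beta^2}{(1+\beta)^2}+\dfrac{\beta^3}{3(1+\beta)(2+\beta)^2},&\beta\ge0,\\[2mm]
 \beta^2/(1+\beta),&\beta\le0.\end{cases}
\end{align*}

\begin{lemma}\label{lem:edge}
One has $g(\beta_i)+f(\alpha_{i+1})\le\phi(s_i/s_{i+1})$, with equality only if
$s_i=s_{i+1}$.
\end{lemma}
\begin{proof}
Let $r=s_i/s_{i+1}$. If $r>1$, the left-hand side is $(r-1)^2/(2r)$, and the
difference of the two sides is $\frac12(r-1/r)-\log r>0$.

If $r<1$, write $r=(1-u)/(1+u)$ with $0<u<1$. Then $\beta_i=u/(1-u)$ and
$\alpha_{i+1}=-u/(1+u)$. The logarithmic series gives
$\phi(r)>2u^2/(1+u)+\frac23u^3$. Hence the difference exceeds
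$u^3(\frac23-\Psi(u))$, where
\[
 \Psi(u)=\frac u{(1+u)^2}+\frac7{12(1+u)^3}+\frac1{3(2-u)^2}.
\]
With $v=1/(1+u)$, the sum of the first two terms has second derivative
$v^3(2-6v+7v^2)>0$. Thus $\Psi$ is convex on $[0,1]$. Since $\Psi(0)=\frac23$
and $\Psi(1)=\frac{21}{32}$, we have $\Psi\le\frac23$.
\end{proof}

\subsection{The four types of corner}
\begin{proposition}\label{prop:corner}
For every $i$, one has $K_i+\max(R_i,0)\le f(\alpha_i)+g(\beta_i)$.
\end{proposition}
\begin{proof}
Normalize $s_i=1$ and write $z_i=(p_0,q_0)$, $a=\max(-\alpha,0)$ and
$b=\max(-\beta,0)$. Nonnegativity of $y$ gives $p_0\ge2a$ and $q_0\ge2b$. Put
\[
 \delta=(p_0-2a)+(q_0-2b)\ge0,\qquad\text{so that}\quad c=1-2a-2b-\delta>0.
\]
The integral of $2s^{-3}$ over the triangle $z_i^-z_iz_i^+$ is
$|\alpha\beta|/(AB)$, and the triangle has orientation $-\sgn(\alpha\beta)$.
Let $\kappa$ be the mean of $\sgn(\alpha\beta)(q-p)$ over the triangle with
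weight $s^{-3}$. Stokes' theorem gives $R_i=|\alpha\beta|\kappa/(AB)$, which is
read as zero when $\alpha\beta=0$.

Write $ABf(\alpha)=\alpha^2F$ and $ABg(\beta)=\beta^2G$. We must prove
\begin{equation}\label{eq:goal}
 Z:=\alpha^2(F-\theta)+\beta^2(G-\theta)\ge|\alpha\beta|\max(\kappa,0).
\end{equation}

\emph{Case 1: $\alpha\ge0$, $\beta\le0$.}
Here $F=1-b$ and $G\ge1$. From $c/A\le1-2b-\delta$ and $c/B\le1-b-\delta$ we
get $\theta\le1-\frac32b-\delta$. The weight decreases along each horizontal
slice of the triangle, so the mean of $p$ is at most $p_0+\alpha/2$. Thus
$\kappa\le\delta+\alpha/2$, while
\[
 Z\ge\alpha^2(\delta+b/2)+b^2\delta\ge\alpha b(\delta+\alpha/2).
\]

\emph{Case 2: $\alpha<0$, $\beta\le0$.}
Here $F\ge1-a-b$ and $G=1-a$. From $c/A\le1-a-2b-\delta$ and
$c/B\le1-2a-b-\delta$ we get $\theta\le1-\frac32(a+b)-\delta$. Therefore
\begin{align*}
 Z&\ge(a^2+b^2)\delta+\tfrac12a^2b+\tfrac12ab^2+\tfrac32b^3\\
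  &=ab(\delta+2b-a)+(a^2-ab+b^2)\bigl(\delta+\tfrac32b\bigr).
\end{align*}
The first line shows $Z\ge0$. The second shows $Z\ge ab\kappa$, because
$q-p\le\delta+2b-a$ on the triangle.

For the other two cases put $e=A-c$. If $\beta>0$ and $\alpha\le\beta$, then
$1/A\ge1/B$, and~\eqref{eq:Nbounds} gives $N^-/(N^-+N^+)\le e/(e+\beta)$. Hence
\begin{equation}\label{eq:gain}
 \frac AB-\theta\ge\frac AB-(A-e)\frac{e/A+\beta/B}{e+\beta}
 =\frac{e(eB+A\alpha)}{AB(e+\beta)}.
\end{equation}

\emph{Case 3: $\alpha\ge0$, $\beta>0$.}
Here $\theta\le c=1-\delta$ and $F=B$, so $F-\theta\ge\beta+\delta$. We also
have $A/B-\theta\ge\delta^2/(\beta+\delta)$. For $\alpha>\beta$ this follows
from $\theta\le1-\delta$. For $\alpha\le\beta$ it follows
from~\eqref{eq:gain}, since $e\ge\delta$ and $e/A\ge\delta$.

Write $(p,q)=(p_0+\xi,q_0+\zeta)$. On a vertical slice
$0\le\zeta\le\beta'$, where $\beta'\le\beta$, formula~\eqref{eq:moments} shows
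that the weighted mean of $\zeta$ is
\[
 \frac{\beta'(1+\xi)}{2(1+\xi)+\beta'}\le\frac\beta{2+\beta}+\xi.
\]
Thus $\kappa\le\delta+\beta/(2+\beta)$. Since
$G\ge A/B+\beta/(3(2+\beta)^2)$, two applications of the
arithmetic--geometric mean inequality give
\[
 Z\ge\Bigl[\frac{\alpha^2(\beta+\delta)}4+\frac{\beta^2\delta^2}{\beta+\delta}\Bigr]
 +\Bigl[\frac{3\alpha^2\beta}4+\frac{\beta^3}{3(2+\beta)^2}\Bigr]
 \ge\alpha\beta\delta+\frac{\alpha\beta^2}{2+\beta}.
\]

\emph{Case 4: $\alpha<0$, $\beta>0$.}
Here $A=1-a$, $e=a+\delta$, $F=AB(1+\frac7{12}a)$, $G\ge A/B$ and
$\kappa\le p_0\le2a+\delta$. We have $eB+A\alpha=a(a+\beta)+\delta B$ and
$e/(e+\beta)\ge a/(a+\beta)$. So~\eqref{eq:gain} yields
\[
 AB\Bigl(\frac AB-\theta\Bigr)\ge a^2+\frac{\delta Be}{e+\beta}.
\]
Consequently $AB\bigl(Z-a\beta(2a+\delta)\bigr)\ge a^2Z_1+BZ_2$, where
\begin{align*}
 Z_1&=A^2B^2\bigl(1+\tfrac7{12}a\bigr)-A^2+a^2+\beta^2-2AB\beta\\
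    &=\tfrac7{12}aA^2B^2+a^2(1+\beta^2)-2Aa\beta,\\
 Z_2&=\delta\Bigl[\frac{(a^2+\beta^2)e}{e+\beta}-Aa\beta\Bigr]
     =\frac{\delta a^2(a-A\beta+\beta^2)+\delta^2(a^2-Aa\beta+\beta^2)}{e+\beta}.
\end{align*}
The second form of $Z_1$ uses $AB-\beta=A-a\beta$. From $B^2\ge4\beta$,
$1+\beta^2\ge2\beta$ and $A^2+a-A=a^2$ we obtain
\[
 Z_1\ge\tfrac1{12}aA^2B^2+2a^3\beta.
\]
If $a\ge\beta$ or $a\ge\frac14$, then $a-A\beta+\beta^2\ge0$, so $Z_2\ge0$ and
we are done. Otherwise, replace $A$ by $1$ in the numerator of $Z_2$, minimize
that numerator over $\delta$, and use $e+\beta\ge a+\beta$. This gives
\[
 Z_2\ge-\frac{a^4(\beta-a)^2}{4(a^3+\beta^3)}\ge-\frac{a^3}{27},
\]
because $a(\beta-a)^2\le\frac4{27}\beta^3$. Now $A>\frac34$, so
$a^2Z_1\ge\frac3{64}a^3B$. Since $\frac3{64}>\frac1{27}$,
inequality~\eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the pair in~\eqref{eq:pairs} that corresponds to the smaller entry
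in~\eqref{eq:tau}. Then $\sum_iN(z_i)/(c\Lambda)=\tau(y)/t$. Put $K=\sum_iK_i$
and $R=\sum_i\max(R_i,0)$. Folding preserves the weighted lengths $L_i$. By
Lemma~\ref{lem:line}, Proposition~\ref{prop:iso}, Lemma~\ref{lem:chord} and
Cauchy--Schwarz,
\begin{equation}\label{eq:T}
 T\le\frac1\Lambda\Bigl(\sum_iL_i\Bigr)^2+R\le\frac{\tau(y)}t\,K+R.
\end{equation}
Proposition~\ref{prop:corner} and Lemma~\ref{lem:edge} give
\begin{equation}\label{eq:E}
 K+R\le E,
\end{equation}
with strict inequality unless all $s_i$ are equal. Hence
$T\le\max(1,\tau(y)/t)\,E$, again strictly unless all $s_i$ are equal. The
$s_i$ are all equal exactly when $x_i=x_{i+2}$ for every $i$, and then $E=T=0$.
Both assertions now follow from~\eqref{eq:ET}.
\end{proof}

\section{Optimality of the constants}\label{sec:sharp}
The counterexamples are slowly modulated alternating tuples.

\begin{lemma}\label{lem:sample}
Let $U,W$ be smooth functions on $\R$, not both constant, with
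$U(\xi+1)=U(\xi)$ and $W(\xi+1)=\pm W(\xi)$. Let $n\to\infty$ through integers
with $(-1)^n=\pm1$, for the same sign, and put
\[
 x_i=1+\frac1n\bigl(U(i/n)+(-1)^iW(i/n)\bigr).
\]
Then
\[
 \frac TE\longrightarrow J:=\frac{\int_0^1W^2U'}{\int_0^1(U'^2+W'^2)}.
\]
\end{lemma}
\begin{proof}
Suppose that $G_i$ are samples, at spacing $1/n$, of a fixed smooth function
with the same periodicity rule as $W$. Then $(-1)^iG_i$ is $n$-periodic, and
\begin{equation}\label{eq:alt}
 \sum_i(-1)^iG_i=-\frac14\sum_i(-1)^i(G_{i+1}-2G_i+G_{i-1})=O(n^{-1}).
\end{equation}
Below, all functions are evaluated at $(i+\frac12)/n$. Taylor expansion gives
\begin{align*}
 \frac{s_i}{s_{i+1}}-1&=-\frac{U'+(-1)^iW'}{n^2}+O(n^{-3}),\\
 \frac{a_i}{s_i}&=\frac{(-1)^iW}n-\frac{(-1)^iUW+U'/2}{n^2}+O(n^{-3}).
\end{align*}
Since $\phi(r)\sim\frac12(r-1)^2$, the first formula and~\eqref{eq:alt} show
that $2n^3E\to\int_0^1(U'^2+W'^2)$. The numbers
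$\operatorname{artanh}(a_i/s_i)=\frac12\log(x_i/x_{i+1})$ sum to zero, so
$T=-\frac13\sum_i(a_i/s_i)^3+O(n^{-4})$. The second formula and~\eqref{eq:alt}
now give $2n^3T\to\int_0^1W^2U'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By~\eqref{eq:ET}, the tuples of Lemma~\ref{lem:sample} eventually violate the
Vasc inequality if $J>1$, and Shapiro's inequality if $J>2$.

For (i) and (ii), fix $M,\eta>0$ and take $n$ even, $U=\eta\sin2\pi\xi$ and
$W=M+\eta\cos2\pi\xi$. Then $J=M/(2\pi)$. Since $|n(x_i-1)-(-1)^iM|\le2\eta$,
\[
 \frac1m\sum_i(x_i-m)\le M+4\eta+o(1),\qquad
 \frac nm\bigl(\max_ix_i-m\bigr)\le2M+4\eta+o(1).
\]
It suffices to take $\eta$ small and $M$ slightly above $2\pi$ or $4\pi$,
respectively.

For (iii), let $w\ge0$ be smooth, nonzero and compactly supported. For large
$k$, put $W(\xi)=kw(k\xi)$ on $[-\frac12,\frac12]$. This function extends
smoothly with either sign, so both parities of $n$ are allowed. For fixed $k$,
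we have $m^{-1}\sum_i|a_i|\to2\int w$. Set
$I=\int_0^1W^4-(\int_0^1W^2)^2$, and choose the periodic function $U$ with
\[
 U'=\Bigl(\frac1I\int_0^1W'^2\Bigr)^{1/2}\Bigl(W^2-\int_0^1W^2\Bigr).
\]
Then $J=\frac12(I/\int_0^1W'^2)^{1/2}$, which tends to
$\frac12(\int w^4/\int w'^2)^{1/2}$ as $k\to\infty$.

Let $w_0$ be the even function that decreases from $w_0(0)=1$ according to
$w_0'^2=w_0-w_0^4$ until it reaches zero, and vanishes afterwards. This is the
extremal function of \cite{Nagy} for the present exponents. It is $C^1$ and
compactly supported. The substitution $w_0^{3/2}=\sin\vartheta$ gives
\[
 \int w_0=\frac{2\pi}3,\qquad\int w_0^4=\frac\pi3,\qquad\int w_0'^2=\frac\pi3.
\]
Take for $w$ a mollification of $Mw_0$. The limiting variation is $4\pi M/3$,
and $J$ can be made arbitrarily close to $M/2$. Choosing $M$ slightly above
$2$ or $4$, respectively, completes the proof.
\end{proof}

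\section{The common-translation derivative}\label{sec:H}
Put $\Delta_i=s_i-s_{i+1}=a_i+a_{i+1}$ and $Q=\sum_i\Delta_i^2$. Neither
changes under a common translation.

\begin{lemma}\label{lem:error}
Suppose that $\sum_i|a_i|\le M$, that every $s_i$ lies in $[1,M]$, and that
$\Phi\in C^2[1,M]$ satisfies $|\Phi'|,|\Phi''|\le M$. Then
$\sum_ia_i\Phi(s_{i+1})=O(Q)$, with a constant depending only on $M$.
\end{lemma}
\begin{proof}
Reindexing and Taylor's formula give
\begin{align*}
 2\sum_ia_i\Phi(s_{i+1})
 &=\sum_i\Delta_i\Phi(s_{i+1})+\sum_ia_i\bigl(\Phi(s_{i+1})-\Phi(s_i)\bigr)\\
 &=-\sum_ia_i\Delta_i\Phi'(s_i)+O(Q).
\end{align*}
Here the sum involving $\Delta_i\Phi(s_{i+1})$ is $O(Q)$ because the increments
of a primitive of $\Phi$ telescope. Let $a_*=\min_i|a_i|$ and $b_i=|a_i|-a_*$.
Use $2a_i\Delta_i=\Delta_i^2+a_i^2-a_{i+1}^2$ and sum by parts. It remains to
bound
\[
 \sum_i(a_i^2-a_*^2)\bigl(\Phi'(s_i)-\Phi'(s_{i-1})\bigr).
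\]
Since $a_i^2-a_*^2\le2b_i|a_i|$, Cauchy--Schwarz reduces this to showing that
$\sum_ib_i^2a_i^2=O(Q)$.

Choose $j$ with $|a_j|$ maximal; we may assume $b_j>0$. Let $k\ge1$ be least
with $b_{j+k}\le b_j/2$. As $|b_i-b_{i+1}|\le|\Delta_i|$, we have
$b_j^2\le4kQ$. The numbers $|a_j|,\ldots,|a_{j+k-1}|$ are all at least
$|a_j|/2$, so $k|a_j|\le2M$. Hence
$\sum_ib_i^2a_i^2\le Mb_j^2|a_j|\le8M^2Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
Put $\varepsilon=(\sum_i1/s_i)^{-1}$. Differentiation along $\one$ gives
\begin{equation}\label{eq:H}
 \frac{\varepsilon H_n(x)}{2\prod_is_i}
 =C_n(x)-\varepsilon\sum_i\frac{a_i}{s_{i+1}^2}
 =C_n\Bigl(x+\frac\varepsilon2\one\Bigr)
 -\varepsilon^2\sum_i\frac{a_i}{s_{i+1}^2(s_{i+1}+\varepsilon)}.
\end{equation}
Moving $\min_iy_i$ from $y$ into $t$ preserves the hypothesis. After scaling,
we may therefore assume $\min_iy_i=0$, $t=1$ and $\tau(y)\le1$. Then
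$\sum_i|a_i|\le4\pi$, so $y_i\le2\pi$, $2\le s_i\le15$ and
$\varepsilon\le15/n$. By Lemma~\ref{lem:error}, the last term
in~\eqref{eq:H} is $O(\varepsilon^2Q)$, with an absolute constant.

Apply \eqref{eq:T} and~\eqref{eq:E} with the translation $1+\varepsilon/2$.
They give
\[
 C_n\Bigl(x+\frac\varepsilon2\one\Bigr)\ge\frac\varepsilon{2+\varepsilon}\,K.
\]
For this translated tuple, $c,s_i,A,B$ and hence $\theta$ lie between positive
absolute constants. So $K$ is at least a positive absolute multiple of $Q$.
Thus \eqref{eq:H} is nonnegative once $n$ is large.

For optimality, use the counterexamples to the Vasc inequality from
Section~\ref{sec:sharp}. They have bounded $\sum_i|a_i|$, and $s_i\to2$
uniformly. Hence $C_n\sim(1-J)E\sim(1-J)Q/8$ with $J>1$. By
Lemma~\ref{lem:error}, the middle expression in~\eqref{eq:H} is
$C_n+O(Q/n)$, which is negative for large $n$.
\end{proof}

\section{Discussion}\label{sec:discussion}
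The constants come from two different limiting shapes. For (i) and (ii), the
polygon $\Gamma$ approaches a small circle next to a coordinate axis, and the
tuple alternates throughout. This requires even length. For (iii), the polygon
makes a single excursion from the diagonal $p=q$. The alternation then dies out
along the cycle, and parity plays no role. Shapiro's constants are twice those
of Vasc because of the coefficient of $E$ in~\eqref{eq:ET}.

Our optimality statements concern constants independent of $n$. We have not
determined the best constants for an individual $n$, or the best constants in
(i) and (ii) when $n$ is restricted to be odd. We also have not computed $n_0$,
and we do not know whether Theorem~\ref{thm:H} holds for every $n\ge3$.

\end{document}
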